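# Rational Bubble Testing, Measuring and Tagging: A Minimax Approach under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational bubble is the part of an asset price that expected dividends do not account for. It is never observed, it may collapse repeatedly, and news seen only by investors can imitate it. This paper determines how much $n$ observations on prices and dividends reveal about such a bubble when neither the bubble nor the investors' information is modeled. Two moment conditions are imposed: discounted future dividends, relative to the current price, decay geometrically in $L^r$, and returns have a bounded conditional moment of order $q>r$. The smallest uniformly detectable bubble, as an average share of the price, is shown to have exact order $n^{-\gamma}$ for an explicit $\gamma\in(0,1)$. The optimal test is valid in finite samples. It uses the constants in the two conditions, but only a lower bound on the discount rate. A stochastic nonlinear autoregression is a least favorable bubble. When the discount rate is constant and known, the average share can be estimated, and bubbles can be tagged in real time against a fixed finite set of competing rules, at the minimax rate $n^{-\min(\gamma,1/2)}$, up to a logarithmic factor if $\gamma=1/2$. Without the dividend condition, no consistent test exists even for stationary and ergodic economies.

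## 1 Introduction

Whether a high asset price contains a bubble is a question that regulators and investors face in every boom. It often remains disputed long after the crash, because the fundamental value depends on expectations that are not recorded. It is therefore important to know what price and dividend data can establish about a bubble, and how long a sample is needed.

The econometric literature usually works with the rational bubble of Blanchard and Watson (1982), whose expected value grows at the discount rate. West (1987) tests for it through a model for dividends, and Diba and Grossman (1988) use unit root and cointegration tests. Two objections have shaped later work. Evans (1991) shows by simulation that unit root and cointegration tests can miss large bubbles that collapse periodically. Hamilton and Whiteman (1985) argue that an apparent bubble may be a response to fundamentals which the econometrician does not see. The survey of Gürkaynak (2008) is accordingly pessimistic about detection.

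Recursive right-tailed tests (Phillips, Wu and Yu, 2011; Phillips, Shi and Yu, 2015) respond to the first objection, and their consistency theory covers mildly explosive episodes that fill a fixed fraction of the sample. Recent proposals allow unobserved components or persistent volatility; see Astill et al. (2025) and Sarkar and Wells (2026). Chen et al. (2026) show, however, that fundamentals alone can trigger the recursive tests. Giglio, Maggiori and Stroebel (2016) avoid a time series model, but need the price of a second asset with a very long finite maturity. To our knowledge, no minimax theory is available for detecting a rational bubble from a single history of prices and dividends.

Our starting point is Yang, Li and Zhang (2024). Like Gouriéroux and Zakoïan (2017), they treat bubbles as a recurring feature of a stationary process. They study bubble tagging in the stochastic nonlinear autoregressive (SNAR) model
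$$y_t=s_t\phi|y_{t-1}|+\varepsilon_t,\tag{1}$$
where $\{s_t\}$ is i.i.d. Bernoulli and independent of the i.i.d. innovations $\{\varepsilon_t\}$. We ask what can be achieved when no such model is assumed, and find that (1) supplies the hardest case.

Let the price $P_t>0$ and the dividend $D_t\ge0$ be adapted to the investors' information $\{\mathcal F_t\}$. Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$, which is defined for all nonnegative variables. Fix $\beta\in(0,1)$. An *economy* is such a process, together with an adapted decomposition into a fundamental value and a bubble,
$$P_t=F_t+B_t,\qquad 0\le F_t\le\sum_{j\ge1}\beta^j\,\mathbb E_tD_{t+j},\qquad 0\le B_t\le\beta\,\mathbb E_tB_{t+1}.\tag{2}$$
We call the economy *exact* if both upper bounds are equalities. This is the classical present value model $P_t=\beta\mathbb E_t(P_{t+1}+D_{t+1})$, in which $B_t=\lim_j\beta^j\mathbb E_tP_{t+j}$. The inequalities also allow unobserved, time-varying discount factors bounded by $\beta$.

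Only $\{(P_t,D_t):1\le t\le n\}$ is observed. The objects of interest are the bubble share and its average,
$$b_t=B_t/P_t,\qquad \bar b_n=n^{-1}\sum_{t=1}^nb_t.$$

The paper makes four contributions.

First, in an exact stationary and ergodic economy, we show that one path determines the mean bubble share, whatever investors know. Nevertheless, no test for a bubble is consistent over this class.

Second, under one moment condition on dividends and one on returns, we find the exact order $n^{-\gamma}$ of the detection boundary. Above it, a test based on long-horizon price ratios detects every bubble, collapsing or not. Below it, a SNAR bubble cannot be distinguished from an economy without a bubble. In the worst case, knowing the law of the dividends does not move the boundary. Thus, under our conditions, the objections of Evans and of Hamilton and Whiteman defeat every test only for bubble shares of order $n^{-\gamma}$ or smaller.

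Third, for exact economies under the same conditions, we show that an average of realized discounted dividends estimates $\bar b_n$ at the minimax rate, with no tuning parameter.

Fourth, for the same economies with known $\beta$, we construct real-time tags that do almost as well as the best of finitely many given rules, although the true bubble share is never revealed. The excess loss has the minimax order in $n$. In these last two results, the bounds differ by $(\log n)^{1/2}$ when $\gamma=1/2$.

Several tools are borrowed. Realized discounted dividends form the ex post rational price of Shiller (1981). Most of our lower bounds use Le Cam's two-point method (Tsybakov, 2009), and the remaining one is a category argument in the spirit of Dembo and Peres (1994). The tags use exponential weighting (Cesa-Bianchi and Lugosi, 2006) with estimated losses, as in universal filtering (Weissman et al., 2007). The closest rate result we know is that of Hu and Wager (2023) for off-policy evaluation with hidden states, where a geometrically decaying bias is also balanced against a geometrically growing variance.

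Section 2 embeds (1) in the present value model and studies identification. Sections 3, 4 and 5 treat testing, measuring and tagging. Section 6 concludes, and the Appendix contains all proofs.

## 2 Probabilistic Properties of the Present Value Model

Define the discounted price ratio, dividend and gross return by
$$W_{t,j}=\frac{\beta^jP_{t+j}}{P_t},\qquad X_{t,j}=\frac{\beta^jD_{t+j}}{P_t},\qquad Z_{t+1}=W_{t,1}+X_{t,1}.$$
The share of $P_t$ that dividends have not repaid by date $n$, and its average, are
$$\widehat b_{t|n}=1-\sum_{j=1}^{n-t}X_{t,j},\qquad \widehat b_n=\frac1n\sum_{t=1}^n\widehat b_{t|n}.$$

We first build economies from (1) by giving each innovation a lifetime. Fix $p,\rho\in(0,1)$, and put
$$\phi=1/(p\rho),\qquad v=\rho/(1-\rho),\qquad \Gamma=\rho/\beta.$$
Let $\{s_t:t\in\mathbb Z\}$ be i.i.d. Bernoulli$(p)$. Independently, let $\{(\varepsilon_t,L_t)\}$ be i.i.d., with $\varepsilon_t\ge0$ bounded and $L_t\in\{0,1,\dots,\infty\}$. Investors observe these variables up to the current date. Set $x_{t,j}=\varepsilon_{t-j}\phi^js_{t-j+1}\cdots s_t$, with $x_{t,0}=\varepsilon_t$, and
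$$y_t=\sum_{j\ge0}x_{t,j}I(L_{t-j}>j),\qquad e_t=\sum_{j\ge0}x_{t,j}I(L_{t-j}=j).$$
Both sums have finitely many nonzero terms almost surely. With $\mu=\mathbb E\varepsilon_1$, a *SNAR economy* is given by
$$P_t=\Gamma^t\{v(1+\mu)+y_t\},\qquad D_t=\Gamma^t(1+e_t).\tag{3}$$
An innovation thus grows explosively until it collapses or reaches its lifetime, at which point it is paid as a special dividend. If $L_t\equiv\infty$, then $e_t=0$, the process $y_t$ solves (1), and the price–dividend ratio is a constant plus a SNAR process.

**Proposition 1.** *Every SNAR economy is exact, and $\{(W_{t,1},X_{t,1},P_t/D_t)\}$ is strictly stationary and ergodic. Moreover,*
$$b_t=\frac{v\mu_\infty+y_t^\infty}{v(1+\mu)+y_t},\qquad Z_{t+1}=\frac{v(1+\mu)+\rho(\varepsilon_{t+1}-\mu)+y_ts_{t+1}/p}{v(1+\mu)+y_t},\tag{4}$$
*where $\mu_\infty=\mathbb E\{\varepsilon_1I(L_1=\infty)\}$ and $y_t^\infty=\sum_jx_{t,j}I(L_{t-j}=\infty)$.*

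Explosive episodes therefore occur with or without a bubble. Also, a stationary price–dividend ratio does not exclude a bubble, in contrast to the deterministic case (Hirano and Toda, 2024). The next theorem describes what stationarity alone delivers.

**Theorem 1.** *(i) If the economy is exact and $\{(W_{t,1},X_{t,1})\}$ is strictly stationary and ergodic, then $\mathbb Eb_t$ does not depend on $t$, and $\widehat b_n\to\mathbb Eb_1$ a.s.*

*(ii) Fix $p$ and $\rho$, and consider the SNAR economies with $\varepsilon_t\equiv1$. If a sequence of tests has power tending to one in each such economy with a bubble, then its rejection probability has limit superior one in some such economy without a bubble.*

**Remark 1.** It is customary to add the discounted terminal price to the realized dividends. The result is unbiased for the whole price, bubble included, as Flood and Hodrick (1986) point out. Our estimator omits that term. In (3) with $L_t\equiv\infty$, the omitted average $n^{-1}\sum_tW_{t,n-t}$ has expectation at least $\mathbb Eb_1$. Yet it is bounded by $(1+y_n/v)/\{n(1-\rho)\}$, which tends to zero in probability. Its expectation is carried by paths that are almost never seen, a phenomenon studied for long-dated assets by Martin (2012).

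## 3 Bubble Testing

The economies in Theorem 1(ii) have bounded returns, so testing requires some restriction on dividends. Fix $A>1$, $\rho\in(0,1)$, $\lambda>1$ and $1\le r<q<\infty$, and write $\|\cdot\|_r$ for the $L^r$ norm.

**Assumption 1.** $\big\|\sum_{i>j}X_{t,i}\big\|_r\le A\rho^j$ for all $t\ge1$ and $j\ge0$.

**Assumption 2.** $\mathbb E_tZ_{t+1}^q\le\lambda^q$ a.s. for all $t\ge1$.

Assumption 1 is a form of the usual requirement that dividends grow more slowly than the discount rate. For example, it holds for some $A$ if the yield $D_t/P_t$ is bounded and dividend growth is i.i.d. with $\beta\|D_2/D_1\|_r\le\rho$. Investors may have any amount of advance knowledge in this example. Neither assumption involves stationarity or mixing.

Let $\mathcal E$ be the class of exact economies satisfying both assumptions. Throughout, $C$ denotes a constant depending only on $(A,\rho,r,\lambda,q)$. Define
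$$\gamma=1-\frac{r^{-1}\log\lambda+q^{-1}\log(1/\rho)}{\log(\lambda/\rho)},\qquad h(x)=\frac{(r^{-1}-q^{-1})\log x}{\log(\lambda/\rho)}.\tag{5}$$
Then $1-1/r<\gamma<1-1/q$, and
$$x^{1/r}\rho^{h(x)}=x^{1/q}\lambda^{h(x)}=x^{1-\gamma},\qquad x\ge1.\tag{6}$$

### 3.1 A Long-Horizon Test

Without a bubble, $W_{t,j}$ decays geometrically in $L^r$. With one, $\mathbb E_tW_{t,j}\ge b_t$ at every horizon. This suggests the statistic
$$T_n=\frac1n\sum_{j=h}^{n-1}\rho^{-(r-1)j}\sum_{t=1}^{n-j}W_{t,j}^r,\qquad h=\lceil h(n)\rceil.$$
We reject the absence of a bubble when $T_n>A^r\rho^h/\{\alpha(1-\rho)\}$.

**Theorem 2.** *Let $n\ge2$ and $\alpha\in(0,1)$, and consider any economy (2), exact or not.*

*(i) If Assumption 1 holds and $B_1=\dots=B_n=0$ a.s., the test rejects with probability at most $\alpha$.*

*(ii) If Assumption 2 holds, then*
$$\mathbb E\{\bar b_n\,I(\text{the test accepts})\}\le C\alpha^{-1}n^{-\gamma}.$$
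*In particular, $\mathbb P(\bar b_n\ge Mn^{-\gamma}\text{ and the test accepts})\le C/(\alpha M)$ for all $M>0$.*

The difficulty in (ii) is the one in Remark 1: a large expectation need not appear in the sample. The proof follows the discounted bubble across horizons. It shows that little of it can disappear unless large price ratios are observed, and such ratios make $T_n$ large.

**Remark 2.** If only $\beta$ is known, take $h=\lceil(\log n)^{1/2}\rceil$ and reject when $n^{-1}\sum_{t=1}^{n-h}W_{t,h}>1/\log n$. The size then tends to zero, and (ii) holds with the bound $O(1/\log n)$. This is verified in Appendix A.3.

### 3.2 Least Favorable Bubbles

The next theorem shows that the rate in Theorem 2 is optimal, even when the discount factor is constant and known.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$, not depending on $n$, with the following property. For all large $n$, there are three economies in $\mathcal E$, defined on one probability space, that produce identical data on an event $\Omega_n$ of probability at least $1-\epsilon$, and such that:*

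- *Economy 0 is a SNAR economy without a bubble.*
- *Economy 1 is a SNAR economy with $L_t\equiv\infty$ and two-point innovations, and $b_t\ge c_\epsilon n^{-\gamma}$ at all dates.*
- *Economy 2 has a dividend process with the same law as in Economy 0, and $b_t\ge c_\epsilon n^{-\gamma}$ on $\Omega_n$ for $1\le t\le n$.*

*Hence a test of level $\alpha$ in Economy 0 has power at most $\alpha+\epsilon$ in Economies 1 and 2.*

In Economy 2, investors privately know that certain special dividends will not arrive, and a bubble exactly fills the resulting gap in the price. This is a quantitative version of the Hamilton–Whiteman argument.

**Remark 3.** The least favorable survival probability is $p=\lambda^{-q/(q-1)}$. As $q\to\infty$, we have $p\to1/\lambda$, and $r(1-\gamma)$ tends to the limiting value of $\log(1/p)/\log\phi$. This ratio is the tail index of the Blanchard–Watson bubble (Lux and Sornette, 2002).

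One may suspect that the boundary is caused by the abrupt crashes in (1). In fact, the exponent remains sharp when returns are i.i.d. lognormal with a known law.

**Theorem 4.** *Let $r=1$, $d=\log(1/\rho)$ and $\sigma>0$. Consider exact economies satisfying Assumption 1 in which $\log Z_{t+1}\sim\mathcal N(-\sigma^2/2,\sigma^2)$ independently of $\mathcal F_t$. Then Theorem 2 applies with*
$$\gamma=\big(1+\sigma/\sqrt{2d}\big)^{-2}.$$
*Conversely, for each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all large $n$, two such economies produce identical data with probability at least $1-\epsilon$, while one has no bubble and the other has $\bar b_n\ge c_\epsilon n^{-\gamma}(\log n)^{-5/2}$.*

Here $d$ is roughly the discount rate minus the dividend growth rate. Annual values $\sigma=0.2$ and $d=0.04$ give $\gamma\approx0.34$, whereas $\sigma=0.4$ and $d=0.01$ give $\gamma\approx0.07$. In the worst case, evidence accumulates far more slowly for a volatile growth stock than for a broad index.

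## 4 Bubble Measuring

We next estimate the size of the bubble. For $m\ge1$, put
$$\delta(m)=\begin{cases}m^{-\min(\gamma,1/2)},&\gamma\ne1/2,\\ \{(1+\log m)/m\}^{1/2},&\gamma=1/2.\end{cases}$$

**Theorem 5.** *(i) For every economy in $\mathcal E$ and every adapted sequence $w_t\in[-1,1]$,*
$$\mathbb E\Big|\frac1n\sum_{t=1}^nw_t(\widehat b_{t|n}-b_t)\Big|\le C\delta(n).$$
*In particular, $\mathbb E|\widehat b_n-\bar b_n|\le C\delta(n)$.*

*(ii) If $\beta$ in $\widehat b_n$ is replaced by $\widehat\beta_n=(n-1)\big/\sum_{t<n}\{(P_{t+1}+D_{t+1})/P_t\}$, the error is $O_p(\delta(n))$ uniformly over $\mathcal E$.*

*(iii) For all large $n$, every estimator $\widetilde b_n$ satisfies*
$$\sup_{\mathcal E}\mathbb E|\widetilde b_n-\bar b_n|\ge C^{-1}n^{-\min(\gamma,1/2)}.$$

**Remark 4.** The estimator in (ii) uses none of $\beta,A,\rho,r,\lambda,q$. The weights in (i) allow one to measure the bubble on the dates selected by any real-time rule. When $\gamma>1/2$, Theorems 2 and 5 show that detection is strictly easier than measurement.

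**Remark 5.** Observed stochastic discount factors $m_t>0$ are also covered. Multiplying $(P_t,D_t)$ by $\beta^{-t}m_1\cdots m_t$ gives an exact economy with the same $b_t$, on which the assumptions are then imposed.

## 5 Bubble Tagging

Yang, Li and Zhang (2024) tag the latent state $s_t$. A general economy has no such state, so we tag the dates at which the bubble share exceeds a chosen level $c\in(0,1)$. Let $a\in[0,1]$ be the probability of issuing a tag. We weight each mistake by its distance from the threshold:
$$\ell_t(a)=a(c-b_t)^++(1-a)(b_t-c)^+.$$

Suppose that $N\ge2$ rules supply adapted tags $g_{t,1},\dots,g_{t,N}\in[0,1]$, observed at date $t$. These may be residual-based or null-based rules of the kind used for (1), recursive unit root tests, or thresholds on valuation ratios. The excess loss of the tags $a_t$ is
$$\mathcal R_n=\frac1n\sum_{t=1}^n\ell_t(a_t)-\min_{i\le N}\frac1n\sum_{t=1}^n\ell_t(g_{t,i}).$$
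No loss is ever observed, so we score each rule by the dividends received since its past tags. For $\eta\in(0,1]$, define
$$a_t=\sum_{i=1}^N\omega_{t,i}g_{t,i},\qquad \omega_{t,i}\propto\exp\Big\{\eta\sum_{l=1}^{t-1}g_{l,i}(\widehat b_{l|t}-c)\Big\},\qquad \sum_i\omega_{t,i}=1.\tag{7}$$
This uses $\beta$ and observations up to date $t$ only. Let $\psi(\eta)$ equal $\eta^{\gamma/(1-\gamma)}$, $\eta(1-\log\eta)$ or $\eta$, according as $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$.

**Theorem 6.** *(i) For every economy in $\mathcal E$, the tags (7) satisfy*
$$\mathbb E\mathcal R_n\le\frac{2\log N}{n\eta}+C\psi(\eta).$$
*If $m=n/\log N\ge1$ and $\eta=1/\{m\delta(m)\}$, then $\mathbb E\mathcal R_n\le C\delta(m)$.*

*(ii) There is $c_0>0$, depending on $c$ and the constants of $\mathcal E$, such that for all large $n$ there are two rules against which every real-time procedure has*
$$\sup_{\mathcal E}\mathbb E\mathcal R_n\ge c_0n^{-\min(\gamma,1/2)}.$$

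Under stationarity, the user need not choose the rules. Let $O_t$ be an observed, adapted random vector, containing for instance returns and yields. Enumerate the indicators of finite unions of boxes with rational corners in finitely many of $O_t,O_{t-1},\dots$. Set a rule to zero while the lags it needs are unavailable.

**Corollary 1.** *Suppose that the economy is in $\mathcal E$ and $\{(O_t,b_t):t\in\mathbb Z\}$ is strictly stationary. Apply (7) to the first $N=n$ of these rules, with $\eta=n^{-1/2}$. Then*
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\ell_t(a_t)\le\mathbb E\ell_1(a_1^*),\qquad a_1^*=I\{\mathbb E(b_1\mid O_1,O_0,\dots)>c\}.$$

The right-hand side is the Bayes risk of an observer who knows the joint law of the bubble and the observations, and who has seen the infinite past.

## 6 Conclusions

Under moment conditions on dividends and returns, we have found the minimax rate for detecting a rational bubble. For exact economies, we have also found the rates for measuring and tagging it, apart from a factor $(\log n)^{1/2}$ at $\gamma=1/2$. The procedures need no model for the bubble, and the SNAR recursion shows that their rates cannot be improved.

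Several limitations remain. The rates describe worst cases, and smaller models may allow faster ones. The critical value comes from Markov's inequality and is likely to be conservative; we have not studied numerical performance. A rejection is evidence of a bubble only if (2) and Assumption 1 are accepted. The optimal dependence on $N$ in Theorem 6, and measurement under unobserved time-varying discount rates, are left for future work.

## Appendix A: Technical Proofs

### A.1 Proof of Proposition 1

The definitions give $y_{t+1}+e_{t+1}=s_{t+1}\phi y_t+\varepsilon_{t+1}$. Since $\rho(1+v)=v$ and $\rho\phi=1/p$, this yields the formula for $Z_{t+1}$. Hence $\mathbb E_tZ_{t+1}=1$, and the economy is exact.

Separating the innovations born up to date $t$ from later ones gives
$$\rho^j\mathbb E_ty_{t+j}=\sum_{i\ge0}x_{t,i}I(L_{t-i}>i+j)+\sum_{i=1}^j\rho^i\,\mathbb E\{\varepsilon_1I(L_1>j-i)\}.$$
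By dominated convergence this tends to $y_t^\infty+v\mu_\infty$. Thus $B_t=\lim_j\beta^j\mathbb E_tP_{t+j}=\Gamma^t(y_t^\infty+v\mu_\infty)$. Finally, the three ratios are fixed measurable functions of a shifted i.i.d. sequence, so they are stationary and ergodic. $\square$

### A.2 Proof of Theorem 1

(i) Put $\xi_t=\sum_{j\ge1}X_{t,j}$. Since $X_{t,j}=W_{t,1}\cdots W_{t+j-2,1}X_{t+j-1,1}$, the sequence $\xi_t$ is stationary and ergodic. Exactness gives $\mathbb E_t\xi_t=1-b_t$, so $\mathbb Eb_t$ is constant. For fixed $k$,
$$\frac1n\sum_{t=1}^{n-k}\sum_{j=1}^kX_{t,j}\le1-\widehat b_n\le\frac1n\sum_{t=1}^n\xi_t.$$
Apply the ergodic theorem to both bounds, and then let $k\to\infty$.

(ii) These economies are indexed by the law $\mathcal L$ of $L_1$ on the compact space $\{0,1,\dots,\infty\}$. Under weak convergence, such laws form a compact metric space. By (4), there is a bubble if and only if $\mathcal L\{\infty\}>0$.

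Let $\Pi_n(\mathcal L)$ be the rejection probability. Except on an event of probability $p^{K+2}$, some $s_l$ with $-K\le l\le1$ is zero. The data then depend only on $s_l$ and $\min(L_l,n+K+1)$ for $-K\le l\le n$. These variables take finitely many values, with probabilities continuous in $\mathcal L$. Letting $K\to\infty$ shows that $\Pi_n$ is a uniform limit of continuous functions, hence continuous.

For each $m$, the set $\bigcup_{n\ge m}\{\Pi_n>1-1/m\}$ is therefore open. It is dense because it contains every law with $\mathcal L\{\infty\}>0$. The set $\{\mathcal L:\mathcal L\{\infty\}<1/m\}$ is also open and dense. By Baire's theorem, some law belongs to all these sets. It has no bubble and satisfies $\limsup_n\Pi_n=1$. $\square$

### A.3 Proof of Theorem 2

(i) If $B_{t+j}=0$, then (2) gives $W_{t,j}\le\mathbb E_{t+j}\sum_{i>j}X_{t,i}$. By Jensen's inequality, $\mathbb EW_{t,j}^r\le A^r\rho^{rj}$. Thus $\mathbb ET_n\le A^r\rho^h/(1-\rho)$, and Markov's inequality applies.

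For (ii) we use a one-sided inequality.

**Lemma 1.** *Let $Y_1,\dots,Y_m\ge0$ be adapted to a filtration $\{\mathcal G_t\}$, and let $K>0$, $\tau\ge1$ and $\eta\in(0,1)$. There is $\zeta\ge0$ with $\mathbb E\zeta\le1$ such that*
$$(1-\eta)\sum_t\mathbb E(Y_t\mid\mathcal G_{t-1})\le\sum_tY_t+K^{1-\tau}\sum_t\mathbb E(Y_t^\tau\mid\mathcal G_{t-1})+K\zeta/\eta.$$

*Proof.* Let $Y_t'=\min(Y_t/K,1)$. Since $\exp(-\eta y)\le1-\eta(1-\eta)y$ on $[0,1]$, successive conditioning shows that
$$\zeta=\exp\Big[\eta\sum_t\{(1-\eta)\mathbb E(Y_t'\mid\mathcal G_{t-1})-Y_t'\}\Big]$$
has mean at most one. Now use $\log\zeta\le\zeta$ and $KY_t'\le Y_t\le KY_t'+K^{1-\tau}Y_t^\tau$. $\square$

(ii) Put $Y_{t,j}=\beta^jB_{t+j}/P_t$ and $V_j=\sum_{t=1}^{n-j}Y_{t,j}$, so that $V_0=n\bar b_n$ and $V_n=0$. We have $Y_{t,j}\le W_{t,j}$ and $W_{t,j+1}\le W_{t,j}Z_{t+j+1}$. Therefore (2) and Assumption 2 give, for $1\le\tau\le q$,
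$$\mathbb E_{t+j}Y_{t,j+1}\ge Y_{t,j},\qquad \mathbb E_{t+j}Y_{t,j+1}^\tau\le\lambda^qW_{t,j}^\tau,\qquad \mathbb EW_{t,j}^q\le\lambda^{qj}.$$
For $0\le j<n$, choose
$$\eta_j=\frac1{8(1+|j-h|)^2},\qquad (\tau_j,K_j)=\begin{cases}(q,\ n^{1/q}\lambda^j),&j<h,\\ (r,\ n^{1/r}\rho^j),&j\ge h.\end{cases}$$
Apply Lemma 1 to $\{Y_{t,j+1}:1\le t\le n-j-1\}$, with $\mathcal G_t=\mathcal F_{t+j+1}$. This accounts for every term of $V_j$ except the last, which obeys $Y_{n-j,j}\le K_j+K_j^{1-\tau_j}W_{n-j,j}^{\tau_j}$. Hence
$$(1-\eta_j)V_j\le V_{j+1}+R_j,\qquad R_j=\lambda^qK_j^{1-\tau_j}\sum_{t=1}^{n-j}W_{t,j}^{\tau_j}+K_j(1+\zeta_j/\eta_j),\tag{8}$$
where $\mathbb E\zeta_j\le1$. Since $\sum_j\eta_j\le1/2$, we have $\prod_j(1-\eta_j)\ge1/2$. Iterating (8) gives $n\bar b_n\le2\sum_jR_j$.

For $j<h$, the first term of $R_j$ has mean at most $\lambda^qK_j$. For $j\ge h$, the first terms add up to exactly $\lambda^qn^{1/r}T_n$. By (6),
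$$K_j\le n^{1-\gamma}\lambda^{j-h+1}\quad(j<h),\qquad K_j\le n^{1-\gamma}\rho^{j-h}\quad(j\ge h),$$
so $\sum_jK_j/\eta_j\le Cn^{1-\gamma}$. Consequently,
$$\bar b_n\le2\lambda^qn^{1/r-1}T_n+R,\qquad R\ge0,\quad \mathbb ER\le Cn^{-\gamma}.$$
When the test accepts, (6) gives $n^{1/r-1}T_n\le C\alpha^{-1}n^{-\gamma}$. This proves the first bound, and Markov's inequality gives the second.

For Remark 2, the size is at most $A\rho^h\log n\to0$. Iterating (8) over $j<h$ only gives $n\bar b_n\le2\sum_tW_{t,h}+2\sum_{j<h}R_j$. The last sum has mean at most $Cn^{1/q}\lambda^h=o(n/\log n)$. $\square$

### A.4 Proof of Theorem 3

Take $p=\lambda^{-q/(q-1)}$, so that $\|s_1/p\|_q=\lambda$. A SNAR economy then belongs to $\mathcal E$ whenever
$$\|e_1\|_r\le A-1+\mu,\qquad \|\varepsilon_1-\mu\|_q\le\lambda-1.\tag{9}$$
Indeed, $X_{t,i}\le\rho^i(1+e_{t+i})/\{v(1+\mu)\}$ and $\sum_{i>j}\rho^i=v\rho^j$, which gives Assumption 1. By (4), $Z_{t+1}$ is an $\mathcal F_t$-measurable convex combination of $s_{t+1}/p$ and $1+\rho(\varepsilon_{t+1}-\mu)/\{v(1+\mu)\}$. Since $\rho<v$, both have $L^q$ norm at most $\lambda$, which gives Assumption 2.

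*Choice of parameters.* Set
$$m=\frac{4n}{\epsilon(1-p)},\qquad k=\lfloor h(m)\rfloor,\qquad \vartheta=\min\Big\{A-1,\frac{\lambda-1}{2\lambda}\Big\},$$
and let $\pi=p^{-k}/m$, $\nu=\vartheta m^{-\gamma}$ and $u=\nu/\pi$. By (6),
$$\pi\le m^{-\gamma q/(q-1)},\qquad u\pi^{1/q}=\vartheta\lambda^{h(m)-k}\in[\vartheta,\vartheta\lambda],\qquad u\phi^km^{-1/r}=\vartheta\rho^{h(m)-k}\le\vartheta.\tag{10}$$
In particular, $\pi\to0$ and $u\to\infty$.

*Economies 0 and 1.* Fix $\varepsilon_\circ\in[0,u)$. Independently at each date, let the innovation equal $u$ with probability $\pi$, in which case we call it *rare*, and $\varepsilon_\circ$ otherwise. Ordinary innovations have lifetime $\infty$. Rare ones have lifetime $k$ in Economy 0 and $\infty$ in Economy 1. Both economies use the same $\{(s_t,\varepsilon_t)\}$.

We have $\|\varepsilon_1-\mu\|_q\le2\|\varepsilon_1-\varepsilon_\circ\|_q\le2u\pi^{1/q}\le\lambda-1$. In Economy 1, $e_t=0$. In Economy 0, $e_t$ equals $u\phi^k$ with probability $\pi p^k=1/m$ and is zero otherwise. Thus (10) implies (9) for both.

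Their data agree unless a rare innovation has survived to an age of at least $k$ at date 1, or reaches age $k$ at one of the dates $2,\dots,n$. The probability of this is at most
$$\pi p^k\{(1-p)^{-1}+n-1\}\le\epsilon/4.\tag{11}$$
For the present theorem take $\varepsilon_\circ=0$, so that $\mu=\nu$. By (4), Economy 0 has no bubble, and Economy 1 has $b_t\ge\nu/(1+\nu)$.

*Economy 2.* Let $T=n+1$, and mark an independent copy of Economy 0 by primes. The dividends are $D_t'$. At date $t$, investors know the unprimed variables up to $t$ and the primed ones up to $\max(t,T)$. The fundamental value is $F_t=P_t'$ for $t\ge T$, and
$$F_t=\Gamma^t\Big\{v+\sum_{i=1}^{T-t}\rho^ie_{t+i}'+\rho^{T-t}(v\nu+y_T')\Big\},\qquad t\le T.$$
Let $y_t$ be the process of Economy 1 with the innovations after $T$ set to zero. Define
$$B_t=\Gamma^t\{y_t+v\nu(1-\rho^{(T-t)^+})\},\qquad P_t=F_t+B_t.$$
Using $\rho(1+v)=v$, one checks that $B_t=\beta\mathbb E_tB_{t+1}$, so the economy is exact.

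Assumption 1 holds because $P_t\ge v\Gamma^t$ and $\|e_1'\|_r\le A-1$. For $t<T$, the return has the form in (4), with $v(1+\mu)$ replaced by $\Gamma^{-t}P_t-y_t\ge v$. For $t\ge T$, it is an $\mathcal F_t$-measurable convex combination of $Z_{t+1}'$ and $s_{t+1}/p$. Assumption 2 follows as before.

The event $\{e_1'=\dots=e_T'=y_T'=0\}$ fails with probability at most $(n+1)/m+\pi/(1-p)$, which is at most $3\epsilon/4$ for large $n$. On this event, the data coincide with those of Economy 1, and $b_t\ge(1-\rho)\nu/(1+\nu)$ for $1\le t\le n$. Together with (11), this proves the theorem. $\square$

### A.5 Proof of Theorem 4

Assumption 2 holds with $q=1+\sqrt{2d}/\sigma$ and $\log\lambda=(q-1)\sigma^2/2$. Substitution in (5) gives the stated $\gamma$.

For the converse, let $\{Z_t\}$ be i.i.d. with the given law and generate the filtration. Put $k=\lceil\gamma d^{-1}\log(n/\epsilon)\rceil$ and $\chi=\sigma^2/2+\sigma\sqrt{2d}$. Divide the dates $1,2,\dots$ into consecutive blocks of length $k$. Within a block, let $S_j$ be the sum of the first $j$ values of $\log Z_t$. Let $J$ be the largest $j\in\{0,\dots,k\}$ such that $S_i\ge\chi i$ for all $i\le j$.

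Set $\Lambda_t=1$ at the first $J$ dates of the block and $\Lambda_t=\rho/4$ at the others. This sequence is adapted. With $P_0=1$, define
$$P_t=\beta^{-1}P_{t-1}Z_t\Lambda_t,\qquad D_t=\beta^{-1}P_{t-1}Z_t(1-\Lambda_t).$$
This is an exact economy with returns $Z_t$.

Let $\mathbb Q$ be the law of a block tilted by $\exp(S_k)$. Under it, the increments are i.i.d. $\mathcal N(\sigma^2/2,\sigma^2)$. Hence, for $1\le j\le k$,
$$\mathbb Q(J\ge j)\le\mathbb Q(S_j\ge\chi j)=\mathbb P\{\mathcal N(0,1)\ge\sqrt{2dj}\}\le\rho^j/2.$$
Suppose that $t+1,\dots,t+j$ occupy positions $i+1,\dots,i+j$ of one block, with $j\ge1$. The event $\{J\le i\}$ contributes at most $(\rho/4)^j$ to $\mathbb EW_{t,j}$. On $\{J>i\}$ we have $S_i\ge0$, so $\exp(S_{i+j}-S_i)\le\exp(S_{i+j})$. This event therefore contributes at most
$$\sum_{l=i+1}^{i+j}\mathbb Q(J\ge l)(\rho/4)^{i+j-l}\le\tfrac23\rho^{i+j}.$$
Thus $\mathbb EW_{t,j}\le\rho^j$ within a block, and for all $t,j$ by independence of the blocks. It follows that there is no bubble, and that $\mathbb E\sum_{i>j}X_{t,i}=\mathbb EW_{t,j}\le\rho^j$.

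The second economy is identical up to the end of the first block with $J=k$, and has $\Lambda_t=1$ afterwards. This change can only reduce each $X_{t,j}$, so Assumption 1 still holds. The data differ with probability at most
$$n\,\mathbb P(S_k\ge\chi k)\le n\exp\{-k(\sigma+\sqrt{2d})^2/2\}=n\rho^{k/\gamma}\le\epsilon.$$

In the second economy, $b_t=\lim_j\mathbb E_tW_{t,j}\ge\mathbb Q(J=k)$ whenever $k$ divides $t$. A finite sequence with a nonnegative sum has a cyclic shift whose partial sums are all nonnegative: start just after a minimal partial sum, as in Spitzer (1956). By exchangeability and the normal tail bound,
$$\mathbb Q(J=k)\ge k^{-1}\mathbb Q(S_k\ge\chi k)\ge c_1k^{-3/2}\rho^k,$$
where $c_1>0$ depends only on $d$. There are $\lfloor n/k\rfloor$ such dates in the sample, and $\rho^k\ge\rho(\epsilon/n)^\gamma$. The bound on $\bar b_n$ follows. $\square$

### A.6 Proofs of the Upper Bounds in Theorems 5 and 6

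Consider an economy in $\mathcal E$, and recall $\xi_t=\sum_{j\ge1}X_{t,j}$. For $l\ge t$,
$$\mathbb E_l\xi_t=1-\widehat b_{t|l}+\beta^{l-t}F_l/P_t,\qquad \mathbb E_t\xi_t=1-b_t.\tag{12}$$
For $t<l$, let $U_{t,l}=\beta^{l-t}(F_l+D_l)/P_t$. Put $H_l=\sum_{t=1}^{l-1}U_{t,l}$ and $G_l=H_l+\mathbb E_{l-1}H_l$, with $H_1=G_1=0$.

**Lemma 2.** *For all $l$ and $\eta\in(0,1]$, $\mathbb EG_l\le C$ and $\mathbb E\min(G_l,\eta G_l^2)\le C\psi(\eta)$.*

*Proof.* We have $U_{l-j,l}=\mathbb E_l\sum_{i\ge j}X_{l-j,i}$ and $U_{l-j,l}\le W_{l-j,j-1}Z_l$. Hence
$$\|U_{l-j,l}\|_r\le A\rho^{j-1},\qquad \|U_{l-j,l}\|_q\le\lambda^j,$$
and the same bounds hold for $\mathbb E_{l-1}U_{l-j,l}$.

Let $\kappa=1/(1-\gamma)>1$ and $x\ge1$. As in Marcinkiewicz interpolation, split $G_l=G'+G''$ according to whether $j\le h(x^\kappa)$ or not. Summing geometric series and using (6) gives
$$\|G'\|_q\le Cx^{1-\kappa/q},\qquad \|G''\|_r\le Cx^{1-\kappa/r}.$$
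By Markov's inequality, $\mathbb P(G_l>x)\le Cx^{-\kappa}$. This bounds the mean. It also gives
$$\mathbb E\min(G_l,\eta G_l^2)\le\eta+C\eta\int_1^{1/\eta}x^{1-\kappa}dx+C\int_{1/\eta}^\infty x^{-\kappa}dx\le C\psi(\eta).\qquad\square$$

*A maximal inequality.* For adapted vectors $w_t\in[-1,1]^N$, define
$$M_l=\sum_{t=1}^lw_t(\mathbb E_l\xi_t-\mathbb E_t\xi_t).$$
This is a martingale with $M_1=0$. For $t<l$, the variable $\mathbb E_l\xi_t-U_{t,l}$ is $\mathcal F_{l-1}$-measurable. Therefore $|M_l-M_{l-1}|_\infty\le G_l$, where $|\cdot|_\infty$ is the maximum norm.

Let $\Phi(x)=\eta^{-1}\log\sum_i\exp(\eta x_i)$, so that $\Phi(x)\ge\max_ix_i$. Its gradient is a probability vector, and its Hessian is $\eta$ times the corresponding covariance form. Consequently,
$$|\nabla\Phi(x)-\nabla\Phi(x')|_1\le\min(2,\eta|x-x'|_\infty),\tag{13}$$
$$\Phi(x+z)\le\Phi(x)+\langle\nabla\Phi(x),z\rangle+2\min(|z|_\infty,\eta|z|_\infty^2).\tag{14}$$
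Apply (14) to the increments of $M$. The linear terms have mean zero, so Lemma 2 gives
$$\mathbb E\max_iM_{l,i}\le\eta^{-1}\log N+Cl\psi(\eta).\tag{15}$$
Note also that, for $m\ge1$, the choice $\eta=1/\{m\delta(m)\}$ satisfies $\eta\le1$ and $\psi(\eta)\le\delta(m)$.

*Theorem 5(i).* For scalar weights, (12) gives
$$\sum_{t=1}^nw_t(\widehat b_{t|n}-b_t)=-M_n+\sum_{t=1}^nw_t\beta^{n-t}F_n/P_t.$$
The last sum is at most $1+H_n$ in absolute value. Apply (15) to the vectors $(w_t,-w_t)$, with $\eta=1/\{n\delta(n)\}$, to get $\mathbb E|M_n|\le Cn\delta(n)$. Since $1/n\le\delta(n)$, the claim follows.

*Theorem 5(ii).* The quantity $\beta/\widehat\beta_n-1$ is the average of the martingale differences $Z_t-1$. With $\tau=\min(q,2)$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_t(Z_t-1)|^\tau\le2\sum_t\mathbb E|Z_t-1|^\tau$. Since $\gamma<1-1/q$, it yields $\widehat\beta_n/\beta-1=O_p(\delta(n))$ uniformly.

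With probability tending to one, $\widehat\beta_n/\beta\le\rho^{-1/2}$. On that event, the substitution changes $\widehat b_n$ by at most
$$|\widehat\beta_n/\beta-1|\cdot\frac1n\sum_{t=1}^n\sum_{j\ge1}j\rho^{-j/2}X_{t,j}.$$
The second factor has mean at most $C$, because $\mathbb EX_{t,j}\le A\rho^{j-1}$.

*Theorem 6(i).* Take $w_{t,i}=g_{t,i}-a_t$. Since $\ell_t(a)=(b_t-c)^+-a(b_t-c)$, we have $n\mathcal R_n=\max_i\sum_{t\le n}w_{t,i}(b_t-c)$. Define
$$S_t=\sum_{l<t}w_l(b_l-c)-M_t,\qquad \widehat S_t=\sum_{l<t}w_l(\widehat b_{l|t}-c).$$
By (12), $|S_t-\widehat S_t|_\infty\le H_t$. Adding the same number to all coordinates leaves $\nabla\Phi$ unchanged, so $\omega_t=\nabla\Phi(\widehat S_t)$. Also $\langle\omega_t,w_t\rangle=0$. Thus (13) gives $|\langle\nabla\Phi(S_t),w_t\rangle|\le\eta H_t$.

Now $S_{t+1}=S_t+w_t(b_t-c)-(M_{t+1}-M_t)$. Apply (14) first to the $\mathcal F_t$-measurable increment and then to the martingale increment. This gives
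$$\mathbb E\Phi(S_{t+1})\le\mathbb E\Phi(S_t)+\eta\,\mathbb EH_t+2\eta+2\,\mathbb E\min(G_{t+1},\eta G_{t+1}^2).$$
Since $S_1=0$ and $\eta\le\psi(\eta)$, Lemma 2 yields $\mathbb E\Phi(S_{n+1})\le\eta^{-1}\log N+Cn\psi(\eta)$. Finally, $n\mathcal R_n\le\Phi(S_{n+1})+\max_iM_{n+1,i}$, and (15) proves the first bound. The stated choice of $\eta$ gives the second. $\square$

### A.7 Proofs of the Lower Bounds in Theorems 5 and 6

Fix $c\in(0,1)$; for Theorem 5 take $c=1/2$. We construct two coupled pairs of economies in $\mathcal E$, one with $\Delta\asymp n^{-\gamma}$ and one with $\Delta\asymp n^{-1/2}$. In each pair, certain dates are called *resets*, by a common criterion that depends only on $t$ and $P_t$. The following will hold for large $n$.

- (a) When the data agree, $b_t^{(0)}\le b_t^{(1)}$ for $1\le t\le n$.
- (b) At its resets, Economy 0 has $b_t=c-\Delta$ and Economy 1 has $b_t=c+\Delta$.
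- (c) For each $t\le n$, the probability that the data agree and $t$ is a reset is at least a constant $c_2>0$.

*First pair.* Use Economies 0 and 1 of A.4, with $\epsilon=1-p$ and
$$\varepsilon_\circ=\frac z{1+v(1-\pi)},\qquad z=\frac{v\{c(1+\nu)-\nu/2\}}{1-c}.$$
For large $n$, we have $k\ge1$, $\pi\le1/2$ and $0<\varepsilon_\circ<u$. Property (a) follows from (4).

Call $t$ a reset if $y_t=\varepsilon_\circ$. The innovation at $t$ is then ordinary, so $y_t^\infty=y_t$. By (4), the two shares are $z/(z+v+v\nu)$ and $(z+v\nu)/(z+v+v\nu)$. Their midpoint is $c$, which gives (b) with $\Delta\asymp\nu$. A reset has probability at least $(1-p)(1-\pi)$, so (11) gives (c) with $c_2=(1-p)/4$.

*Second pair.* Keep the same $p$, and let $\varepsilon_t\equiv\mu=2c/(1-c)$. Let $L_t=\infty$ with probability $\theta$, and $L_t=0$ otherwise. Then $e_t\le\mu$, so (9) holds, and
$$b_t=\frac{v\mu\theta+y_t}{v(1+\mu)+y_t}.$$
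Take $\theta_0,\theta_1=(1+c)/2\mp c_3n^{-1/2}$, and call $t$ a reset if $y_t=0$. This gives (a) and (b). A reset has probability at least $(1-p)(1-\theta_1)$.

Let $t_0\le1$ be the last date up to 1 with $s_{t_0}=0$. In both economies, the data are the same function of $\{s_t\}$ and $L_{t_0},\dots,L_n$. The expected number of these lifetimes is $n+p/(1-p)$. Hence the Kullback–Leibler divergence between the two data laws is at most a constant times $c_3^2$. For small $c_3$, Pinsker's inequality and a maximal coupling of the data give (c). Coupling the data suffices here, because $b_t$ is a function of $P_t$ in each economy.

*Measuring.* For either pair and any estimator, (a)–(c) show that the sum of the two risks is at least
$$\mathbb E\{(\bar b_n^{(1)}-\bar b_n^{(0)})I(\text{the data agree})\}\ge2c_2\Delta.$$

*Tagging.* Let $\widetilde b_t^{(i)}$ be the conditional mean of $b_t$ in Economy $i$, given the data up to $t$. View it as a function of those data, and take $g_t^{(i)}=I(\widetilde b_t^{(i)}>c)$, $i=0,1$, as the two rules. For any real-time tag $a_t$, conditioning on the data gives
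$$\begin{aligned}\mathbb E^{(i)}\{\ell_t(a_t)-\ell_t(g_t^{(i)})\}&=\mathbb E^{(i)}\{|g_t^{(i)}-a_t|\,|\widetilde b_t^{(i)}-c|\}\\&\ge\Delta\,\mathbb E^{(i)}\{|i-a_t|\,I(t\text{ is a reset})\}.\end{aligned}$$
When the data agree, $a_t$ is the same in both economies. By (c), the two right-hand sides therefore add up to at least $c_2\Delta$. Hence $\mathbb E^{(0)}\mathcal R_n+\mathbb E^{(1)}\mathcal R_n\ge c_2\Delta$.

Taking the pair with the larger $\Delta$ proves Theorems 5(iii) and 6(ii). $\square$

### A.8 Proof of Corollary 1

Every event in $\sigma(O_1,O_0,\dots)$ can be approximated in probability by an event depending on finitely many lags. By regularity of Borel measures, it can then be approximated by a finite union of rational boxes. Since $|\ell_1(a)-\ell_1(a')|\le|a-a'|$, for each $\epsilon>0$ some listed rule has stationary risk at most $\mathbb E\ell_1(a_1^*)+\epsilon$.

This rule is among the first $n$ for all large $n$, and its lags are unavailable at only finitely many dates. Theorem 6(i) bounds the expected excess loss by $2n^{-1/2}\log n+C\psi(n^{-1/2})$, which tends to zero. Let $n\to\infty$ and then $\epsilon\to0$. $\square$

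## References

Astill, S., Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2025). An unobserved components based test for asset price bubbles. Essex Finance Centre Working Paper 93.

Blanchard, O. J. and Watson, M. W. (1982). Bubbles, rational expectations and financial markets. NBER Working Paper 945.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, H., Chen, L., Huang, D., Li, Y. and Zhang, Z. (2026). Technology fundamentals and false bubble detection: Evidence from dot-com and AI episodes. arXiv:2604.25826.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* 22, 106–117.

Diba, B. T. and Grossman, H. I. (1988). Explosive rational bubbles in stock prices? *American Economic Review* 78, 520–530.

Evans, G. W. (1991). Pitfalls in testing for explosive bubbles in asset prices. *American Economic Review* 81, 922–930.

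Flood, R. P. and Hodrick, R. J. (1986). Asset price volatility, bubbles, and process switching. *Journal of Finance* 41, 831–842.

Giglio, S., Maggiori, M. and Stroebel, J. (2016). No-bubble condition: Model-free tests in housing markets. *Econometrica* 84, 1047–1091.

Gouriéroux, C. and Zakoïan, J.-M. (2017). Local explosion modelling by non-causal process. *Journal of the Royal Statistical Society B* 79, 737–756.

Gürkaynak, R. S. (2008). Econometric tests of asset price bubbles: Taking stock. *Journal of Economic Surveys* 22, 166–186.

Hamilton, J. D. and Whiteman, C. H. (1985). The observable implications of self-fulfilling expectations. *Journal of Monetary Economics* 16, 353–373.

Hirano, T. and Toda, A. A. (2024). Bubble economics. *Journal of Mathematical Economics* 111, 102944.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51, 1561–1585.

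Lux, T. and Sornette, D. (2002). On rational bubbles and fat tails. *Journal of Money, Credit and Banking* 34, 589–610.

Martin, I. (2012). On the valuation of long-dated assets. *Journal of Political Economy* 120, 346–358.

Phillips, P. C. B., Shi, S. and Yu, J. (2015). Testing for multiple bubbles: Limit theory of real-time detectors. *International Economic Review* 56, 1079–1134.

Phillips, P. C. B., Wu, Y. and Yu, J. (2011). Explosive behavior in the 1990s Nasdaq: When did exuberance escalate asset values? *International Economic Review* 52, 201–226.

Sarkar, A. and Wells, M. T. (2026). Is there an AI bubble? Robust date-stamping for periods of exuberance. arXiv:2604.12062.

Shiller, R. J. (1981). Do stock prices move too much to be justified by subsequent changes in dividends? *American Economic Review* 71, 421–436.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 323–339.

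Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

Weissman, T., Ordentlich, E., Weinberger, M. J., Somekh-Baruch, A. and Merhav, N. (2007). Universal filtering via prediction. *IEEE Transactions on Information Theory* 53, 1253–1264.

West, K. D. (1987). A specification test for speculative bubbles. *Quarterly Journal of Economics* 102, 553–580.

Yang, X., Li, D. and Zhang, T. (2024). Bubble modeling and tagging: A stochastic nonlinear autoregression approach. arXiv:2401.07038.
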